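# On the uniform risk of flat-top spectral density estimators for random fields observed on arbitrary sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the spectral density of a homogeneous random field, uniformly in frequency, from observations on an arbitrary set of $N$ lattice points. For Gaussian fields with a known bound on the spectral density and a known summable envelope for the autocovariances, we give upper and lower bounds on the minimax risk that hold for every observation set. For a power-law envelope the bounds differ by at most a factor of order $\log\log N$, and a flat-top lag-window attains the upper one. When no few lags dominate the error we obtain the exact order. The iterated logarithm cannot be removed in general: on certain observation sets every deterministic lag-window misses the minimax risk by a factor of order at least $\log\log N/\log\log\log N$.

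**Keywords.** Flat-top lag-windows, irregular domains, minimax risk, missing data, random fields, uniform error.

## 1. Introduction

Let $\{X(t),\,t\in Z^n\}$ be a real homogeneous random field with mean zero and summable autocovariances $R(s)=EX(t)X(t+s)$. It is convenient to rescale its spectral density $f$ and to estimate
$$g(w)=(2\pi)^nf(w)=\sum_{s\in Z^n}R(s)\cos(w\cdot s),\qquad w\in[-\pi,\pi]^n .$$
The field is observed on a finite set $E$ of $N\ge2$ points. Let $N_s$ be the number of $t\in E$ with $t+s\in E$. When $N_s>0$, let $\hat R(s)$ be the average of the corresponding products $X(t)X(t+s)$, as in Parzen (1963). A lag-window estimator has the form
$$\hat g(w)=\sum_{s:\,N_s>0}\lambda(s)\hat R(s)\cos(w\cdot s).\tag{1}$$

Politis and Romano (1994) took $E$ to be a rectangle with comparable sides and $\lambda$ to be a pyramid with a flat top. Write $|s|=\max_i|s_i|$. Their Theorem 1 assumes that $|R(s)|=O(|s|^{-K})$ with $K>n$, together with a variance condition. It bounds the bias uniformly in $w$, and gives mean squared error $O(N^{-2(K-n)/(2K-n)})$ at a fixed $w$. For a closely related power-law class, Kartsioukas, Stoev and Hsing (2023) established the pointwise minimax rate on regular grids.

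Less is known about the uniform error $\|\hat g-g\|_\infty$, which is the operator norm error of the estimated covariance. Bentkus (1985) found its minimax rate for smooth spectra on an interval. The closest work on general sets $E$ is Romero and Speckbacher (2021), which builds on Andén and Romero (2020). For $C^2$ spectra they bound the multitaper risk through the size, perimeter and diameter of $E$, and give a lower bound through its size and diameter. These bounds match for intervals and nearly match for certain planar domains; the rate for general domains is left open. Eldar, Li, Musco and Musco (2020) treat independent replicates observed on a sparse ruler, without decay assumptions, and bound the uniform error through $\sum_s1/N_s$ up to logarithmic factors.

Here we keep the covariance class of Politis and Romano, remove every assumption on the shape of $E$, and take the supremum over $w$ inside the expectation. For every $E$ we determine the Gaussian minimax risk within a factor of order $\log\log N$, and we construct a flat-top window that comes within this factor of it. We also show that, apart from a factor $\log\log\log N$, no better general guarantee is possible for lag-windows. The upper bounds require exponential concentration of quadratic forms, which is stronger than the variance condition of Politis and Romano.

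Section 2 constructs the windows, Section 3 states the results, and Section 4 discusses their use and limitations. The proofs are in the Appendix.

## 2. Flat-top lag-windows adapted to the observation set

An *envelope* is an even, nonnegative, summable sequence $a$ with $a(0)=1$. We consider fields that satisfy the following condition, in which the bound 1 only fixes the scale.

**Condition $C_a$:** $|R(s)|\le a(s)$ for all $s$, and $g\le1$.

For an even set $S\subset E-E$, let $\hat g_S$ be the estimator (1) with $\lambda=1_S$, and put $V(S)=\sum_{s\in S}1/N_s$. Two quantities guide the choice of $S$.

The first balances bias against variance. For $T\subset Z^n$ and $x\ge1$, let $r_x(T)$ be the unique $r>0$ such that
$$\sum_{s\in T}\min\Big\{\frac{a(s)}{r},\ \frac{x}{r^2N_s}\Big\}=1,\tag{2}$$
where $x/0=\infty$. If $a$ vanishes on $T$, put $r_x(T)=0$. This is an explicit version of the modulus of continuity of Donoho and Liu (1991). It increases with $T$ and is at most $\sum_Ta(s)$.

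The second measures the cost of taking a supremum over frequencies. Give the torus $[-\pi,\pi]^n$ its uniform probability measure. For an even probability density $\kappa$ on it, write $\hat\kappa(s)=\int\kappa(u)\cos(s\cdot u)\,du$ and $\mathrm{Ent}(\kappa)=\int\kappa\log\kappa$. Define
$$h(S)=\inf\{\mathrm{Ent}(\kappa):\ \hat\kappa(s)\ge1/4\ \text{for all }s\in S\}.$$
The uniform density on $[-1/(nm),1/(nm)]^n$ shows that
$$h(\{s:|s|\le m\})\le n\log(\pi nm),\qquad m\ge1.\tag{3}$$
Sets of lags without additive structure have much larger $h$ than cubes of the same size. This is the phenomenon behind the lemma of Chang (2002) on large Fourier coefficients.

Now put
$$\omega_0=r_1(Z^n),\qquad \omega_k=\inf\{r_{2^k}(Z^n\setminus H):\ h(H)\le2^k\}\quad(k\ge1).$$
Let $k^*$ be the least integer $k\ge1$ with $2^k\ge h(E-E)$, and set
$$\omega=\sup_{k\ge0}\omega_k,\qquad \Omega=\sum_{0\le k<k^*}\omega_k .$$

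To build the window, let $H_0=\emptyset$, $r_0=\omega_0$ and $H_{k^*}=E-E$. For $1\le k<k^*$, choose an even set $H_k$ with $h(H_k)\le2^k$ and
$$r_k:=r_{2^k}(Z^n\setminus H_k)\le\omega_k+\omega_0/k^* .$$
Such a choice exists because $h(H\cup-H)=h(H)$. For $0\le k<k^*$ define
$$T_k=H_{k+1}\setminus(H_0\cup\dots\cup H_k),\qquad S_k=\{s\in T_k:\ r_k\,a(s)N_s>2^k\},\qquad S=\bigcup_kS_k.\tag{4}$$
Thus a lag is retained when its envelope and its pair count are large enough, and the threshold depends on the level at which the lag first appears.

## 3. Uniform performance of the estimators

The *risk* of an estimator is $(E\|\hat g-g\|_\infty^2)^{1/2}$. Its *maximal risk* is the supremum of this over Gaussian fields satisfying Condition $C_a$. The infimum of the maximal risk over all estimators is denoted by $\mathcal R$. We use two further conditions.

**Condition $C_1$:** $a(s)=B(\max_i|s_i|/c_i)^{-K}$ for $s\ne0$, where $K>n$ and $B,c_1,\dots,c_n>0$.

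**Condition $C_Q$:** There is $\tau\ge1$ such that, for each symmetric matrix $A$ indexed by $E$, the form $Q=\sum A(t,t')X(t)X(t')$ satisfies
$$E\,e^{\xi(Q-EQ)}\le\exp(2\tau^2\xi^2\|A\|_F^2)\qquad\text{whenever }|\xi|\tau\|A\|\le1/4 .$$

Here $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms. A Gaussian field with $g\le1$ satisfies Condition $C_Q$ with $\tau=1$. To see this, note that its covariance matrix has norm at most 1, diagonalize $Q$, and use $-\frac12\log(1-2u)-u\le2u^2$ for $|u|\le1/4$. Linear fields with $g\le1$ and i.i.d. sub-Gaussian innovations satisfy it for some $\tau$, by the Hanson–Wright inequality (Rudelson and Vershynin (2013)).

**Theorem 1.** *Let $E\subset Z^n$ be any finite set with $N\ge2$, and let $a$ be any envelope.*

*(i) $\mathcal R\ge\min(1,\omega)/40$.*

*(ii) Under Conditions $C_a$ and $C_Q$, the estimator $\hat g_S$ given by (4) has risk at most $C\tau(\Omega+\Omega^2)$, where $C$ is an absolute constant.*

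*(iii) Under Condition $C_1$, and for $N\ge16$,*
$$c\,\omega\ \le\ \mathcal R\ \le\ \text{maximal risk of }\hat g_S\ \le\ C\,\omega\log\log N,$$
*where $c,C>0$ depend only on $n$ and the constants in Condition $C_1$.*

Parts (i) and (ii) place $\mathcal R$ between constant multiples of $\min(1,\omega)$ and $\min(1,\Omega)$ for every envelope. By (3), $\Omega/\omega\le k^*\le2+\log_2(n\log(\pi n\Delta))$, where $\Delta$ is the diameter of $E$. The pair $\omega,\Omega$ resembles the Sudakov and Dudley bounds for random Fourier series (Marcus and Pisier (1981)). The main step is to extract, from the mere existence of an accurate estimator, the kernels $\kappa$ that make a lag-window accurate.

The iterated logarithm disappears when the error is spread over many lags. For $0<r<1/e$, put
$$\sigma(s)=\min\Big\{\frac{a(s)}r,\ \frac{\log(1/r)}{r^2N_s}\Big\}.$$

**Condition $C_\delta$:** $\delta\le\sum_s\sigma(s)\le1/\delta$ and $\max_s\sigma(s)\le r^\delta$.

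**Theorem 2.** *Assume Condition $C_1$ and fix $\delta\in(0,1)$. There are $\bar r,c,C>0$, depending only on $\delta$, $n$ and the constants in Condition $C_1$, with the following property. If Condition $C_\delta$ holds for some $r\le\bar r$, then $cr\le\mathcal R\le Cr$. Moreover, under Conditions $C_a$ and $C_Q$, the estimator $\hat g_S$ with*
$$S=\{s:\ |s|\le r^{-1/(K-n)},\ \ r\,a(s)N_s>\log(1/r)\}$$
*has risk at most $C\tau r$.*

**Corollary.** *Assume Condition $C_1$ and let $N\to\infty$.*

*(a) Suppose that $N_s\ge\epsilon N$ for all $|s|\le(N/\log N)^{1/(2K-n)}$, with $\epsilon>0$ fixed. Then $\mathcal R\asymp(\log N/N)^{(K-n)/(2K-n)}$.*

*(b) Let $E=\{\sum_{i=0}^{k-1}3^id_i:\ d_i\in\{0,1\}^n\}$, and let $p\in(0,1)$ solve $3^{Kp}=(1+2^{2-p})^n$. Then $\mathcal R\asymp(\log N/N)^{(1-p)/(2-p)}$. On these sets the Politis–Romano window, with a fixed flat-top ratio and any bandwidths, has maximal risk at least $cN^{-\beta}$, where*
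$$\beta=\frac{K-n}{2(K-n)+n\log_35}<\frac{1-p}{2-p}.$$

Part (a) covers every rectangle whose sides are all at least $2(N/\log N)^{1/(2K-n)}$, however unequal they are. It also covers every subset of a cube $U$ containing a fraction at least $1/2+\epsilon$ of its points, since $N_s\ge2N-|U\cup(U-s)|$. The perimeter of such a set can be of order $N$. Part (b) concerns Cantor arrays (see Cohen and Eldar (2020)), on which adapting the window to $E$ gains a power of $N$.

The last theorem shows that the factor $\log\log N$ is not an artifact of the proof. It applies to all estimators
$$\hat g(w)=\sum_{t,t'\in E}A(t,t')X(t)X(t')\cos(w\cdot(t-t'))\tag{5}$$
with $A$ real, symmetric and deterministic. These include lag-window, Welch and multitaper estimators with fixed real weights.

**Theorem 3.** *Let $a(s)=|s|^{-K}$ for $s\neq0$, with $K>n$. There are $c>0$ and a sequence of sets $E$, with $N\to\infty$, on which every estimator (5) has maximal risk at least*
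$$c\,\frac{\log\log N}{\log\log\log N}\;\mathcal R .$$

On these sets the better estimator first locates the frequencies at which one group of lags produces a large bias. Only at those frequencies does it include certain other groups.

## 4. Practical comments and conclusions

**4.1. Nonnegativity.** Truncating an estimate to $[0,1]$ cannot increase its error at any frequency. All the upper bounds therefore hold for nonnegative versions of the estimators.

**4.2. Choosing the window.** The windows use the envelope and a bound on $g$; we do not address choosing these from the data. The window of Theorem 2 is a simple threshold on $a(s)N_s$. The window (4) requires a combinatorial search, for which we claim no efficient algorithm.

**4.3. Remaining gaps.** We have not found the exact order of $\mathcal R$ for every $E$. By Theorem 3, estimators of the form (5) cannot always attain it. Under power-law decay, the largest possible loss of the best lag-window lies between the orders $\log\log N/\log\log\log N$ and $\log\log N$. Our classes are defined by covariance decay, so the question of Romero and Speckbacher for the $C^2$ ball itself is not settled here.

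## Appendix: Technical proofs

The first lemma uses the entropy inequality $\int\kappa F\le\mathrm{Ent}(\kappa)+\log\int e^F$, in the manner of PAC-Bayesian bounds (Catoni (2007)).

**Lemma 1.** *Let $S\subset E-E$ be even, $y=1+h(S)$ and $V=V(S)$. Under Condition $C_Q$,*
$$\big(E\|\hat g_S-E\hat g_S\|_\infty^2\big)^{1/2}\le C\tau(\sqrt{yV}+yV),$$
*where $C$ is an absolute constant.*

PROOF. Assume that $S$ is nonempty. Take $\kappa$ with $\mathrm{Ent}(\kappa)\le y$ and $\hat\kappa\ge1/4$ on $S$, and put
$$Y(w)=\sum_{s\in S}\frac{\hat R(s)-R(s)}{\hat\kappa(s)}\cos(w\cdot s).$$
Then $\hat g_S-E\hat g_S=\kappa*Y$. Each $Y(w)$ is a centered quadratic form whose matrix has entries $A(t,t+s)=\cos(w\cdot s)/(\hat\kappa(s)N_s)$ for $s\in S$. Hence $\|A\|_F^2\le16V$, and summing along rows gives $\|A\|\le4V$.

Let $0<\xi\le1/(16\tau V)$ and $Z=\int(e^{\xi Y(u)}+e^{-\xi Y(u)})\,du$. Condition $C_Q$ gives $EZ\le2\exp(32\tau^2\xi^2V)$. Applying the entropy inequality to $\pm\xi Y(w-\cdot)$ for every $w$, we get
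$$\xi\|\kappa*Y\|_\infty\le y+\log Z\le y+\log2+32\tau^2\xi^2V+W,$$
where $W=(\log Z-\log EZ)^+$. Markov's inequality gives $P(W>u)\le e^{-u}$, so $EW^2\le2$. It remains to take $\xi=\tau^{-1}\min\{\sqrt{y/V},\,1/(16V)\}$. **Q.E.D.**

**Lemma 2.** $|H|\le64\exp(16(1+h(H)))$.

PROOF. Let $y=1+h(H)$, and take $\kappa$ with $\mathrm{Ent}(\kappa)\le y$ and $\hat\kappa\ge1/4$ on $H$. Since $u\log u\ge-1/e$, the set $\{\kappa>e^{16y}\}$ has $\kappa$-mass at most $(y+1/e)/(16y)\le1/8$. So $\kappa1\{\kappa\le e^{16y}\}$ has Fourier coefficients at least $1/8$ on $H$, while its squared $L^2$ norm is at most $e^{16y}$. Parseval's identity gives the claim. **Q.E.D.**

PROOF OF THEOREM 1. *Part (i).* We begin with two observations. If $T$ is even and $r=r_x(T)>0$, then by (2) the sequence
$$\theta(s)=\frac{1_T(s)}{4\max(1,r)}\min\Big\{a(s),\frac{x}{rN_s}\Big\}$$
is even and satisfies
$$0\le\theta\le a,\qquad\sum\theta(s)=\min(1,r)/4,\qquad\sum N_s\theta(s)^2\le x/16.\tag{6}$$

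Next, let $\eta$ be even with $|\eta|\le a$ and $\sum|\eta(s)|\le1/4$. The Gaussian field with autocovariances $\frac121_{\{s=0\}}+\eta(s)$ has $1/4\le g\le3/4$ and satisfies Condition $C_a$. Let $P_\eta$ be its law on $E$. The eigenvalues $\mu_j$ of the matrix $(2\eta(t-t'))_{t,t'\in E}$ lie in $[-1/2,1/2]$. The Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(P_\eta,P_0)=\tfrac12\sum_j(\mu_j-\log(1+\mu_j))\le\tfrac12\sum_j\mu_j^2=2\sum_sN_s\eta(s)^2.\tag{7}$$

Use (6) with $T=Z^n$ and $x=1$. By (7) and Pinsker's inequality, $P_\theta$ and $P_0$ are within $1/4$ in total variation. Their values of $g(0)$ differ by $\min(1,\omega_0)/4$. The two-point bound gives $\mathcal R\ge\frac3{32}\min(1,\omega_0)>0$.

Now fix $k\ge1$ and $x=2^k$. Let $\Theta$ be the set of even sequences with
$$\theta(0)=0,\qquad0\le\theta\le a,\qquad\sum\theta(s)\le1/4,\qquad\sum N_s\theta(s)^2\le x.$$
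Let $\mathcal K$ be the set of even probability densities with $\mathrm{Ent}(\kappa)\le x$ and $\hat\kappa(s)\le1/2$ for all $s\ne0$. Put
$$F(\theta,\kappa)=\sum_s\theta(s)(1-2\hat\kappa(s)),$$
a sum of nonnegative terms. We claim that for each $\theta\in\Theta$ there is $\kappa\in\mathcal K$ with $F(\theta,\kappa)\le4\mathcal R$.

To prove this, draw $U$ uniformly from the torus. Given $U=u$, let the data $X$ have law $P_\eta$ with $\eta(s)=\theta(s)\cos(s\cdot u)$. The function to be estimated is then
$$g_u(w)=\tfrac12+\sum_s\theta(s)\cos(s\cdot u)\cos(s\cdot w).$$
Let $U'$ be drawn from the posterior density $p(\cdot|X)$, independently of $U$ given $X$. (Comparing two posterior replicas is a standard device; see Nishimori (2001).) Let $\kappa$ be the density of $U-U'$, which is even.

This density is a mixture of translates of posterior densities. By convexity, $\mathrm{Ent}(\kappa)$ is at most $E\,\mathrm{Ent}(p(\cdot|X))$, the mutual information between $U$ and $X$. The mutual information is at most the average of (7) over $u$, which is at most $\sum N_s\theta(s)^2\le x$.

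The posterior is even because $u$ and $-u$ give the same law. Hence $\hat\kappa(s)=E\cos(s\cdot U)\cos(s\cdot U')$. Both $U$ and $U'$ are uniform, so for $s\ne0$,
$$1-2\hat\kappa(s)=E(\cos(s\cdot U)-\cos(s\cdot U'))^2\ge0.$$
Thus $\kappa\in\mathcal K$. Moreover, for any estimator $\hat g$,
$$F(\theta,\kappa)=E\big[(g_U-g_{U'})(U)-(g_U-g_{U'})(U')\big]\le2E\|g_U-g_{U'}\|_\infty\le4E\|\hat g-g_U\|_\infty .$$
The last step uses the fact that $(X,U')$ has the same law as $(X,U)$. Taking the infimum over $\hat g$ proves the claim.

The set $\Theta$ is convex and compact in $\ell^1$, and $\mathcal K$ is convex. The function $F$ is affine in each variable and continuous in $\theta$. Under these hypotheses the minimax theorem of Fan (1953) gives $\inf_\kappa\max_\theta F=\max_\theta\inf_\kappa F$. So a single $\kappa\in\mathcal K$ satisfies $F(\theta,\kappa)\le5\mathcal R$ for all $\theta\in\Theta$.

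Let $H=\{s:\hat\kappa(s)\ge1/4\}$. This set is even, contains $0$, and has $h(H)\le x$. Outside $H$ we have $1-2\hat\kappa>1/2$. Put $T=Z^n\setminus H$. If $r_x(T)>0$, the sequence in (6) belongs to $\Theta$, and so
$$\min(1,r_x(T))/8\le5\mathcal R .$$
This is trivial if $r_x(T)=0$. Since $\omega_k\le r_x(T)$, part (i) follows.

*Part (ii).* The sets $T_k$ are disjoint, and $T_k\subset Z^n\setminus H_k$. Equation (2) therefore gives
$$\sum_{s\in T_k\setminus S_k}a(s)\le r_k,\qquad 2^kV(S_k)\le r_k^2 .$$
Lags outside all the $T_k$ have $N_s=0$. By (2), the sum of $a(s)$ over such lags is at most $\omega_0$. Since $\sum r_k\le2\Omega$, the bias of $\hat g_S$ is at most $3\Omega$ at every frequency.

Also $h(S_k)\le h(H_{k+1})\le2^{k+1}$. Lemma 1 bounds the uniform stochastic error of $\hat g_{S_k}$, in root mean square, by $C\tau(r_k+r_k^2)$. Summing over $k$ proves part (ii).

*Part (iii).* Under Condition $C_1$ we have $\sum_{|s|>m}a(s)\le Cm^{n-K}$. Taking $H$ to be a cube and using (3) gives $\omega_k\le C\exp(-c2^k)$ for all $k$. In particular, $\omega$ and $\Omega$ are bounded. The term $s=0$ in (2) shows that $\omega\ge\omega_0\ge N^{-1/2}$.

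For a large enough $C'$, the indices with $2^k>C'\log N$ contribute at most $N^{-1/2}$ to $\Omega$. There are $O(\log\log N)$ other indices. Hence $\Omega\le C\omega\log\log N$, and parts (i) and (ii) complete the proof. **Q.E.D.**

PROOF OF THEOREM 2. Put $x=\log(1/r)$. For the stated set $S$, Conditions $C_1$ and $C_\delta$ give
$$\sum_{s\notin S}a(s)\le Cr,\qquad xV(S)\le r^2/\delta .$$
By (3), $1+h(S)\le Cx$. Lemma 1 now gives the upper bound.

For the lower bound let $\epsilon=\delta/32$. For small $r$ we can choose $k\ge1$ with $\epsilon x/2<2^k\le\epsilon x$. If $h(H)\le2^k$, Lemma 2 gives $|H|\le Cr^{-\delta/2}$. Therefore $\sum_{s\notin H}\sigma(s)\ge\delta/2$ when $r$ is small enough. With $\gamma=\epsilon\delta/4$,
$$\sum_{s\notin H}\min\Big\{\frac{a(s)}{\gamma r},\ \frac{2^k}{\gamma^2r^2N_s}\Big\}\ge\frac{\epsilon}{2\gamma}\sum_{s\notin H}\sigma(s)\ge1.$$
Hence $\omega_k\ge\gamma r$, and Theorem 1(i) applies. **Q.E.D.**

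PROOF OF THE COROLLARY. In each case we verify Condition $C_\delta$ with $r$ equal to the asserted rate. Then $x=\log(1/r)\asymp\log N$.

*(a)* Let $m=(N/\log N)^{1/(2K-n)}$, so that $r=m^{n-K}$. For $|s|\le m$ we have $\sigma(s)\asymp m^{-n}$. For $|s|>m$ we have $\sigma(s)\le Cm^{-n}(m/|s|)^K$. Condition $C_\delta$ follows.

*(b)* Each lag has a unique expansion $s=\sum_{i<j}3^ie_i$ with digits $e_i\in\{-1,0,1\}^n$ and last digit nonzero; we take $j=0$ for $s=0$. For any word $e=(e_0,\dots,e_{j-1})$, let $\pi(e)$ be 2 raised to its number of nonzero entries. Then $a(s)\asymp3^{-Kj}$, and $N_s=N/\pi(e)$ when $j\le k$. For these lags $\sigma(s)$ is comparable to
$$\tilde\sigma(e)=\min\{3^{-Kj}/r,\ x\pi(e)/(r^2N)\}.$$

The equation for $p$ implies $Kp>n$, and hence $K-n>n(1-p)$. So the lags with $j>k$ contribute in total at most $C3^{k(n-K)}/r\le CN^{p-1}/r$ to either $\sigma$ or $\tilde\sigma$. This is bounded by a positive power of $r$.

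The same equation says that $P(e_i)=3^{-Kp}\pi(e_i)^{1-p}$ is a probability distribution on digits. Extend it to words by independence. Put $Y_j=\log(3^{Kj}\pi(e))$, $y_0=\log(rN/x)\asymp\log N$ and $\phi(y)=\min(e^{py},e^{-(1-p)y})$. Direct substitution gives
$$\tilde\sigma(e)=r^{p-2}(x/N)^{1-p}P(e)\,\phi(Y_j-y_0)\asymp P(e)\,\phi(Y_j-y_0).$$

The increments of $Y_j$ lie between two positive constants. Thus $\sum_j\phi(Y_j-y_0)\asymp1$ along every infinite word, and taking expectations shows that the sum of $\tilde\sigma$ over all finite words is of order one. Requiring a nonzero last digit changes this sum by a bounded factor. Finally, $P(e)\le e^{-cj}$, and either $j\ge c'y_0$ or $Y_j\le y_0/2$. Each term is therefore at most a fixed negative power of $N$. This proves Condition $C_\delta$.

For the Politis–Romano window, let $M$ be the smallest bandwidth and put $\gamma=n\log_35$. Take $R(0)=1/2$ and $R(s)=\epsilon a(s)$ otherwise, with $\epsilon$ small and fixed. The bias at $w=0$ is then at least $c\min(1,M^{n-K})$. For unit white noise, the variance at $w=0$ is $2\sum\lambda(s)^2/N_s$. This is at least $c\min(1,M^\gamma/N)$, because $\pi$ sums to $5^{nj}$ over words of length $j$. Together these give the bound $cN^{-\beta}$.

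The function $t\mapsto n\log_3(1+2^{1+t})$ is strictly convex, with values $n$ at $0$ and $\gamma$ at $1$. Evaluating it at $1-p$ gives $Kp<np+\gamma(1-p)$. This is equivalent to $\beta<(1-p)/(2-p)$. **Q.E.D.**

PROOF OF THEOREM 3. We identify an integer $s$ with the lag $(s,0,\dots,0)$. For such lags only the first coordinate of the frequency matters, and we denote it by $w$. Constants depend only on $n$ and $K$.

*Step 1: the observation set.* Let $J$ be a large integer. For $1\le j\le J$ put
$$l_j=J^{8j},\qquad d_j=l_1+\dots+l_{j-1},\qquad P_j=2^{d_j},\qquad I_j=\{d_j+1,\dots,d_j+l_j\}.$$
Also put
$$d=l_1+\dots+l_J,\qquad b=4^d,\qquad\rho=b^{-K(d+1)},\qquad q_j=b^{d+1}\lceil(l_jP_j)^{1/K}\rceil .$$
*Layer $j$* consists of the $l_jP_j$ lags
$$s(m,\alpha)=q_j+b^m+\sum_{m'\in\alpha}b^{m'},\qquad m\in I_j,\quad\alpha\subset\{1,\dots,d_j\}.$$
Their expansions in base $b$ show that all these lags are distinct. On layer $j$,
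$$3^{-K}\rho/(l_jP_j)\le a(s)\le\rho/(l_jP_j).\tag{8}$$
Let $\Lambda$ be the union of the layers. Choose $L$, bounded by a fixed power of $1/\rho$, such that $\Lambda\subset\{|s|\le L\}$ and $\sum_{|s|>L}a(s)\le\rho$.

The set $E$ is a union of pairs $\{t,t+s\}$. For each $s$ in layer $j$ it contains $2\nu_j$ pairs, where $\nu_j=\lceil l_j^2P_j/\rho^2\rceil$. For each of the other lags with $0<|s|\le L$, counted up to sign, it contains $\lceil L^{2n}/\rho^2\rceil$ pairs. Distinct pairs are placed more than $D\ge L$ apart, where $D$ is chosen in Step 3.

The number $N$ does not depend on $D$. Since $\log N\asymp\log(1/\rho)\asymp d^2$, we have $J\asymp\log\log N/\log\log\log N$. It suffices to show that every estimator (5) has maximal risk at least $cJ\rho$, and that $\mathcal R\le C\rho$.

*Step 2: estimators of the form (5).* Let $\mathcal L$ be the maximal risk of such an estimator. Put
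$$\lambda(s)=\sum_tA(t,t+s),\qquad Y_s=\sum_tA(t,t+s)X(t)X(t+s).$$
Consider white noise of variance $1/2$, and the field obtained by adding $a(s)\,\mathrm{sign}(1-\lambda(s))$ to its autocovariances on $\pm\Lambda$. Both satisfy Condition $C_a$, since $2J\rho<1/2$. Comparing their biases at frequency zero gives
$$\sum_{s\in\Lambda}|1-\lambda(s)|a(s)\le\mathcal L.\tag{9}$$

Now let $X$ be unit Gaussian white noise. The variables $Y_s$, $s\in\Lambda$, are independent and centered. By Cauchy–Schwarz and (8), their standard deviations satisfy
$$v_s\ge|\lambda(s)|/\sqrt{2\nu_j}\ge\tfrac12\sqrt{P_j}\,|\lambda(s)|a(s)$$
on layer $j$.

Write $z^\alpha=\prod_{m'\in\alpha}z_{m'}$. We choose unit complex numbers $z_1,\dots,z_d$ one layer at a time. For $m\in I_j$, set $\psi_m=\sum_\alpha Y_{s(m,\alpha)}z^\alpha$, and choose $z_m$ so that $z_m\psi_m=|\psi_m|$. Given the earlier layers, $\psi_m$ is a linear combination of independent products of two standard normals. Its conditional moments satisfy $E|\psi_m|^4\le9(E|\psi_m|^2)^2$. Hölder's inequality then gives
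$$E|\psi_m|\ge\frac13\Big(\sum_\alpha v_{s(m,\alpha)}^2\Big)^{1/2}\ge\frac1{3\sqrt{P_j}}\sum_\alpha v_{s(m,\alpha)} .$$

Take arguments in $[0,2\pi)$ and put
$$w^*=2\pi\sum_{m=1}^d\lfloor b\arg(z_m)/2\pi\rfloor\,b^{-m-1}.$$
Then $e^{iq_jw^*}=1$ and $|e^{ib^mw^*}-z_m|\le2\pi/b$. Hence $e^{is(m,\alpha)w^*}$ differs from $z_mz^\alpha$ by at most $2\pi d/b$, which is less than $1/(12\sqrt{P_j})$ for large $J$. It follows that
$$E\sum_{s\in\Lambda}Y_s\cos(sw^*)\ge\frac18\sum_{s\in\Lambda}|\lambda(s)|a(s).\tag{10}$$

Evaluate the estimator at the frequency $(w^*,0,\dots,0)$, which depends only on the products within layer pairs. A product of observations from different pairs contributes zero in expectation, since changing the sign of one pair leaves $w^*$ unchanged. Products within non-layer pairs are centered and independent of $w^*$. Therefore
$$E\hat g(w^*)-1=\lambda(0)-1+2E\sum_{s\in\Lambda}Y_s\cos(sw^*).$$
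The left side and the bias $\lambda(0)-1$ are both at most $\mathcal L$ in absolute value. So the left side of (10) is at most $\mathcal L$. Combining this with (9) and (8) yields
$$9\mathcal L\ge\sum_{s\in\Lambda}a(s)\ge3^{-K}J\rho .$$

*Step 3: a better estimator.* Fix a Gaussian field satisfying Condition $C_a$. Include every lag with $|s|\le L$ outside $\pm\Lambda$ with weight one, and omit the lags with $|s|>L$. Since $\mathrm{Var}\,\hat R(s)\le2/N_s$, these two groups contribute $O(\rho)$ to the risk. It remains to estimate the layers.

For $z$ with unimodular coordinates, define $\Phi_j(z)\in\mathbb C^{l_j}$ by
$$\Phi_{j,m}(z)=\frac{\sqrt{l_j}}{\rho}\sum_\alpha R(s(m,\alpha))z^\alpha,\qquad m\in I_j .$$
It depends only on $z_1,\dots,z_{d_j}$. By (8), its Euclidean norm is at most 1. With $z_m=e^{ib^mw}$, the contribution of layer $j$ to $g$ is
$$g_j(w)=\frac{2\rho}{\sqrt{l_j}}\,\mathrm{Re}\Big(e^{iq_jw}\sum_{m\in I_j}z_m\Phi_{j,m}(z)\Big),\qquad|g_j(w)|\le2\rho\|\Phi_j(z)\|.\tag{11}$$

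We first show that $G_j=\{z:\|\Phi_j(z)\|\ge1/J\}$, viewed in the first $d_j$ coordinates, is covered by a few small balls. The vectors $\mathbf e(z)=P_j^{-1/2}(z^\alpha)_\alpha$ have unit length, and
$$|\langle\mathbf e(z),\mathbf e(z')\rangle|=\prod_m\big(1-|z_m-z_m'|^2/4\big)^{1/2}\le e^{-\|z-z'\|^2/8}.$$
By (8), $\Phi_j(z)$ is the image of $\mathbf e(z)$ under a fixed matrix of Frobenius norm at most 1. Suppose that $M$ points of $G_j$ have pairwise inner products at most $1/(2J^2)$ in modulus. Their Gram matrix has norm at most $1+M/(2J^2)$. Hence $M/J^2\le1+M/(2J^2)$, that is, $M\le2J^2$.

Take a maximal such collection and call its points *centers*. They are nonrandom, and each point of $G_j$ lies within distance $\sqrt{8\log(2J^2)}$ of one of them.

Split the pairs for each layer lag into two equal halves. Replacing $R$ by the two half-sample averages gives estimates $\Phi_j+\zeta_j^1$ and $\Phi_j+\zeta_j^2$. Put
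$$T_j(z)=\mathrm{Re}\langle\Phi_j(z)+\zeta_j^1(z),\ \Phi_j(z)+\zeta_j^2(z)\rangle .$$
We use $T_j$ to detect a signal that is too weak to be estimated, as in the chi-square tests of Ingster and Suslina (2003). We claim that, for large $J$ and then large $D$, the following bounds hold with probability at least $1-J^{-2}$. They hold simultaneously for all $j$ and $z$, and for all centers $u$ of layers higher than $j$:
$$\|\zeta_j^1(z)\|\le C,\qquad\big|T_j(z)-\|\Phi_j(z)\|^2\big|\le\frac C{J^3},\qquad\frac1{\sqrt{l_j}}\Big|\sum_{m\in I_j}u_m\zeta^1_{j,m}(z)\Big|\le\frac C{J^3}.\tag{12}$$

Suppose first that distinct pairs are independent, each with its original distribution. The covariance matrix then still has norm at most 1. Fix $z$ and a unit vector $v$, and let $\zeta$ be either $\zeta_j^1$ or $\zeta_j^2$. Then $\mathrm{Re}\langle\zeta(z),v\rangle$ is a centered quadratic form with
$$\|A\|_F^2\le\frac{l_jP_j}{\rho^2\nu_j}\le\frac1{l_j},\qquad\|A\|\le\frac{\sqrt{l_j}}{\rho\nu_j}\le\frac1{l_j}.$$
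Condition $C_Q$ and Chernoff's bound give
$$P\Big(|\mathrm{Re}\langle\zeta(z),v\rangle|>C\big(\sqrt{y/l_j}+y/l_j\big)\Big)\le2e^{-y}.\tag{13}$$

The functions to be controlled are trigonometric polynomials of degree at most one in each of $d_j$ angles. By Bernstein's inequality, their suprema are at most twice their maxima on a grid with $\lceil2\pi d_j\rceil$ points per coordinate. The logarithm of the size of this grid is $o(l_j/J^6)$, because $d_j\le2l_j/J^8$ and $\log d_j\le8J\log J$.

The first bound in (12) follows from (13) with $y=5l_j$ and a $1/2$-net of the unit sphere with at most $5^{2l_j}$ points. The third follows from (13) with $y=l_j/J^6\ge J^2$, since there are at most $2J^3$ centers. For the second, write
$$T_j-\|\Phi_j\|^2=\mathrm{Re}\langle\zeta_j^1,\Phi_j\rangle+\mathrm{Re}\langle\Phi_j+\zeta_j^1,\zeta_j^2\rangle .$$
Apply (13) with $y=l_j/J^6$ to both terms. For the last term, condition on the first half-sample and use the first bound in (12). The total probability of failure is at most $J^{-2}/2$ for large $J$.

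The true covariance matrix differs from the one with independent pairs by at most $D^{-K}$ in each entry. Its size $N$ is fixed, and the matrix square root is uniformly continuous on bounded sets. The two Gaussian vectors can therefore be coupled so that their $L^2$ distance tends to zero as $D\to\infty$, uniformly over the class. The statistics in (12) are polynomials in the data, with coefficients bounded uniformly in $z$, $u$ and the field. So for $D$ large enough the claim holds for the true law, with $C$ increased by one.

We can now define the estimator. At frequency $w$, let $j^*$ be the largest $j$ with $T_j(z)\ge2/J^2$, and let $j^*=0$ if there is none. Estimate $g_j(w)$ by zero for $j\ge j^*$. For $j<j^*$, substitute $\Phi_j+\zeta_j^1$ in (11) and truncate the result to $[-2\rho,2\rho]$.

Suppose that (12) holds and $J$ is large. A layer $j>j^*$ has $\|\Phi_j(z)\|\le2/J$, so its error is at most $4\rho/J$. Layer $j^*$ has error at most $2\rho$. If $j^*\ge1$, then $z\in G_{j^*}$, so its first $d_{j^*}$ coordinates lie within $C\sqrt{\log J}$ of a center $u$. For $j<j^*$, the error of layer $j$ is therefore at most
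$$\frac{2\rho}{\sqrt{l_j}}\Big(\Big|\sum_{m\in I_j}u_m\zeta^1_{j,m}(z)\Big|+C\sqrt{\log J}\,\|\zeta_j^1(z)\|\Big)\le\frac{C\rho}{J^3}.$$
The total error of the layers is thus $O(\rho)$, uniformly in $w$.

If (12) fails, this error is at most $4J\rho$, and failure has probability at most $J^{-2}$. Hence $\mathcal R\le C\rho$. Together with Step 2, this proves the theorem. **Q.E.D.**
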